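# A Gap Theorem for Realizable Regression: Online Learning of Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The online dimension of Attias, Hanneke, Kalavasis, Karbasi and Velegkas is finite exactly when a class can be learned with *bounded* cumulative loss in realizable regression. Online learnability in the usual sense asks only for *sublinear* loss. We study whether the two requirements can differ for a class with finitely many real parameters.

We prove that they coincide for every semialgebraic class, without any compactness or continuity assumption. Either every learner suffers linear loss, or there is a deterministic learner whose errors, sorted by size, decay geometrically. The proof rests on a general theorem about Littlestone trees: in any semialgebraic family of problems, the members with unbounded tree depth form a semialgebraic set, and elsewhere the depth is at most the logarithm of a semialgebraic function.

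The same theorem shows that the agnostic regret of a semialgebraic class with at least two functions is $\Theta(\sqrt T)$ or $\Theta(T)$. Once exponentials are allowed, two parameters suffice to obtain realizable loss $\Theta(T^\alpha)$ for any $\alpha\in(0,1)$.

## 1 Introduction

Many regression models consist of a finite list of real parameters and a formula built from arithmetic operations and comparisons. ReLU networks of a fixed architecture, free-knot splines and regression trees of fixed size are all of this kind. In the PAC setting such classes are always learnable [GJ95]. In the online setting some are learnable and others, such as thresholds, are not.

Attias et al. [AHKKV23] introduced the online dimension $\mathbb D^{\mathrm{onl}}$ and showed that it determines the optimal realizable loss over an unbounded horizon up to a factor of two. A class can have vanishing average loss although this dimension is infinite, as the Lipschitz functions on an interval do [DMM26]. That example is nonparametric, which suggests the following question.

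> *Can a finitely parametrized class be online learnable and yet have infinite online dimension?*

**Online Realizable Regression.** Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nonempty. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Each finite history must agree with some function in $\mathcal H$. We write $\mathfrak C_T(\mathcal H)$ for the minimax value of $\mathbf E\sum_{t\le T}|\hat y_t-y_t|$.

A *scaled Littlestone tree* is a complete binary tree with instances at its nodes and labels on its edges, all of whose finite paths from the root are realizable. The *gap* of a node is the distance between its two outgoing labels. The dimension $\mathbb D^{\mathrm{onl}}(\mathcal H)$ is the supremum over trees of the infimum over branches of the sum of the gaps. We write $L_\gamma(\mathcal H)$ for the supremum of the depths of trees whose gaps are all at least $\gamma$.

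**Semialgebraic Classes.** A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Definition 1 (Semialgebraic Class and Family).** A class is *semialgebraic* if it has the form $\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$, $\mathcal X$ and $f:\Theta\times\mathcal X\to[0,1]$ are semialgebraic. A family $(\mathcal H_a)_{a\in\mathbb R^k}$ is *semialgebraic* if these three objects are jointly semialgebraic with $a$.

The sets $\Theta$ and $\mathcal X$ may be unbounded, and $f$ may be discontinuous. The index $a$ plays the role of a hyperparameter, such as a norm bound.

**Question 1.** Which growth rates of $\mathfrak C_T$ occur for semialgebraic classes?

**Question 2.** How do learnability and the online dimension vary in a semialgebraic family?

We show that the only rates are $O(1)$ and $\Theta(T)$. In a family, the learnable members form a semialgebraic set, on which the online dimension is at most the logarithm of a semialgebraic function. Table 1 gives the resulting landscape.

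| Realizable loss | Agnostic regret | Example (all variables in $[0,1]$) |
|---|---|---|
| $O(1)$ | $\Theta(\sqrt T)$ | $\min\{\theta_1,(x-\theta_2)_+\}$ |
| $O(1)$ | $\Theta(T)$ | $\theta/4+\mathbb 1[x\ge\theta]/2$ |
| $\Theta(T)$ | $\Theta(T)$ | $\mathbb 1[x\ge\theta]$ |

*Table 1: Under the absolute loss, every semialgebraic class with at least two functions belongs to one of these rows.*

### 1.1 Related Work

The closest result is due to Doron-Arad, Mehalel and Mossel [DMM26]. They bound $\mathbb D^{\mathrm{onl}}$ by a sup-norm entropy integral and deduce that it is finite whenever the covering numbers are polynomial. Their bound is explicit and is not limited to semialgebraic classes. It is vacuous when the covering numbers are infinite, as they are for the translates of a tent function on $\mathbb R$. For semialgebraic classes we replace the covering hypothesis by learnability itself, which is necessary.

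Daskalakis and Golowich [DG22] bound the realizable loss using the sequential fat-shattering dimension of [RST15]. This requires knowing how that dimension grows, and it does not apply to the second row of Table 1. Mistake bounds for particular networks appear in [GLT25, DMM26]. Definability has long been used to bound PAC sample complexity; see [GJ95] and, recently, [KCS+26]. Chase and Freitag [CF19] connect the Littlestone dimension with model-theoretic stability. We know of no earlier theorem restricting the possible online rates of semialgebraic classes.

Several ideas in our proof come from elsewhere. Bukh and Matoušek [BM14] study semialgebraic conditions on sequences of reals by passing to subsequences with widely separated scales. Measuring size on a logarithmic scale in an ultraproduct follows Hrushovski's coarse dimension [Hru13]. Convexity over valuation rings, including Tverberg-type theorems, is developed by Chernikov and Mennen [CM23]. Our Lemma 1 is a parametric form of the known fact that semialgebraic sets have polyhedral tropicalizations [Ale13].

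## 2 Tree Depth for Semialgebraic Tests

It is convenient to treat all Littlestone-type dimensions at once.

**Definition 2 (Tests and Tree Depth).** A *semialgebraic family of tests* is a pair of semialgebraic sets $S^0,S^1\subseteq\mathbb R^k\times\mathbb R^q\times\mathbb R^p$. At the index $a\in\mathbb R^k$, the test $w\in\mathbb R^q$ has the two *sides*
$$S^i_{a,w}=\{\theta:(a,w,\theta)\in S^i\},\qquad i=0,1.$$
A *tree of depth $n$ in $A\subseteq \mathbb R^p$* consists of tests $w_\nu$ for $\nu\in\{0,1\}^{<n}$ and points $\theta_\sigma\in A$ for $\sigma\in\{0,1\}^n$, such that $\theta_\sigma\in S^i_{a,w_\nu}$ whenever $\nu i$ is a prefix of $\sigma$. We write $L(a)$ for the supremum of the depths of trees in $\mathbb R^p$.

To recover $L_\gamma$, take $a=\gamma$ and $w=(x,y_0,y_1)$. The sides are $\{\theta\in\Theta:f(\theta,x)=y_i\}$ if $x\in\mathcal X$ and $|y_0-y_1|\ge\gamma>0$, and are empty otherwise. The sequential fat-shattering dimension and the Littlestone dimension of a partial binary class are also of this form.

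**Informal Theorem 1** (see Theorem 1). *The set $\{a:L(a)=\infty\}$ is semialgebraic. Outside it, $2^{L(a)}$ is bounded by a semialgebraic function of $a$.*

For each fixed $n$, the condition $L(a)\ge n$ is semialgebraic by quantifier elimination. The difficulty is to control all $n$ together, since the number of quantifiers grows with $n$.

**Proof Sketch.** If the theorem fails, an ultrapower contains a tree whose number of leaves exceeds every semialgebraic function of $a$. We introduce a valuation that ignores all such functions. We then describe arbitrarily deep trees by valuations and a *fixed* finite list of sign conditions, in three steps.

First, the large number of leaves lets us shrink version spaces to valuation-theoretic balls. Second, a Tverberg-type lemma provides coordinates in which the balls along each branch are simultaneously diagonal, so that nesting can be read off from valuations. Third, we restrict to a semialgebraic set of least dimension that still carries deep trees. Boundaries of its subsets cannot carry deep trees, so any further condition can be made constant on the whole root set of a deep tree. This keeps the list of conditions from growing with the depth.

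Such a description can be realized, node by node, at every real index satisfying certain fixed sign conditions. All these indices have infinite depth, which contradicts the choice of the ultrapower.

## 3 Online Learnability for Semialgebraic Classes

A semialgebraic function of one variable grows at most polynomially. Hence, if $L_\gamma$ is finite for every $\gamma>0$, it is $O(\log(1/\gamma))$ as $\gamma\to0$. This leads to our main result.

**Informal Theorem 2** (see Theorem 2). *For a semialgebraic class, the following are equivalent:*

1. *$\mathfrak C_T=o(T)$.*
2. *$\mathbb D^{\mathrm{onl}}<\infty$.*
3. *There are $C,c>0$ and a deterministic learner whose $j$-th largest error is at most $C2^{-cj}$ on every realizable sequence.*

*If they fail, then $\mathfrak C_T=\Theta(T)$.*

**Proof Sketch.** Unbounded depth at a single scale forces linear loss. Otherwise, we run the Standard Optimal Algorithm (SOA) at doubly exponentially decreasing scales and intersect the resulting intervals. The number of errors larger than $\varepsilon$ is then $O(\log(2/\varepsilon))$, for all $\varepsilon$ simultaneously.

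The learner in item 3 has bounded cumulative loss under $|\hat y-y|^s$ for every $s>0$. Theorem 2 also covers families. For instance, if $a$ is a scalar norm bound and $\mathcal H_a$ is learnable for all large $a$, then $\mathbb D^{\mathrm{onl}}(\mathcal H_a)=O(\log a)$.

Geometric decay cannot be improved in general (Example 1). Nor is it enough for the class to have finitely many parameters.

**Informal Theorem 3** (see Example 2). *For every $\alpha\in(0,1)$, a two-parameter class defined using exponentials has $\mathfrak C_T=\Theta(T^\alpha)$.*

The agnostic column of Table 1 is proved in Appendix E.

## 4 Conclusion

For semialgebraic classes, the online dimension characterizes sublinear loss as well as bounded loss. The main limitation of our argument is that it is not effective. It gives neither explicit constants nor a procedure for deciding which alternative holds for a given formula. It also uses the finite dimension of spaces of polynomials of bounded degree, and we do not know whether the gap persists in every polynomially bounded o-minimal structure.

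## A Notation and Definitions

Logarithms are in base 2.

**Semialgebraic Sets.** We use Tarski's transfer principle and the following facts, which hold over any real closed field [BCR98].

- The members of a semialgebraic family of sets have a bounded number of components under connection by semialgebraic paths.
- For a nonempty semialgebraic $S$, we have $\dim(\overline S\setminus S)<\dim S$.

We also use that, for a real semialgebraic function $B(a,\gamma)$, there is $N\in\mathbb N$ such that $B(a,\gamma)=O(\gamma^{-N})$ as $\gamma\downarrow0$ for each fixed $a$. The exponent depends only on the degrees defining $B$ [BCR98, §2.6].

**Valued Fields.** A *real closed valued field* is a real closed field $K$ with a proper convex subring $\mathcal O$. All our fields contain $\mathbb R$. We write $\mathfrak m$ for the maximal ideal of $\mathcal O$ and $v:K\to\Gamma\cup\{\infty\}$ for the valuation. Thus $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$.

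The value group $\Gamma$ is divisible. The Hahn series field $\mathbb R((\Gamma))$ is a real closed valued field with value group $\Gamma$, in which nonzero reals have valuation $0$.

By [CD83], every first-order formula is equivalent, in all real closed valued fields, to a Boolean combination of conditions $P>0$ and $v(P)\ge v(Q)$, where $P,Q$ are polynomials. The word *definable* allows the valuation, whereas *semialgebraic* does not.

**Lemma 1 (Transfer).** *Let $\varphi(z;\lambda)$ be a formula with real constants, field variables $z$ and value-group variables $\lambda$. There are finitely many real polynomials $F_j(z)$ with the following property.*

*Let $K_1,K_2$ be real closed valued fields with the same value group $\Gamma$, and let $z_i$ be a tuple in $K_i$. Suppose $F_j(z_1)$ and $F_j(z_2)$ have the same sign and valuation for all $j$. Then, for every tuple $\lambda$ in $\Gamma$, the formula $\varphi(z_1;\lambda)$ holds in $K_1$ if and only if $\varphi(z_2;\lambda)$ holds in $K_2$.*

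*Proof.* Write $\lambda=v(y)$ with $y=(y_1,\dots,y_r)$ positive, and eliminate quantifiers from $\varphi(z;v(y))$. Expand each polynomial that occurs as $P=\sum_\alpha P_\alpha(z)y^\alpha$, and let the $F_j$ list all the $P_\alpha$.

Starting from either field, take $r$ successive elementary extensions. In the $i$-th, choose $\xi_i$ of valuation $0$ that exceeds the whole valuation ring of the preceding field; this is possible by compactness. Replacing each $y_i$ by $\xi_iy_i$ does not change the truth of $\varphi$.

A nonzero polynomial over the original residue field, evaluated at the residues of the $\xi_i$, has the sign of its lexicographically leading coefficient, with $\xi_r$ most significant. Hence, after the replacement,
$$v(P)=\min_\alpha\big(v(P_\alpha(z))+\alpha\cdot\lambda\big),$$
and $P$ has the sign of $P_\alpha(z)$ for the lexicographically largest minimizer $\alpha$. Every atomic condition is therefore determined by $\lambda$ and by the signs and valuations of the $F_j(z)$. ∎

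## B Tree Depth and Semialgebraic Growth

**Theorem 1.** *For every semialgebraic family of tests, the set $\mathcal I=\{a:L(a)=\infty\}$ is semialgebraic. Moreover, there is a semialgebraic $B:\mathbb R^k\to\mathbb R$ such that $2^{L(a)}\le B(a)$ for all $a\notin\mathcal I$.*

The proof occupies this appendix.

### B.1 Passing to a Valued Field

For a semialgebraic set $U\subseteq\mathcal I$ and a semialgebraic function $B$, put
$$\Phi(U,B)=\{(a,n)\in\mathbb R^k\times\mathbb N:\ a\notin U,\ n\le L(a),\ 2^n>B(a)\}.$$
If one of these sets is empty, then $U=\mathcal I$ and the theorem holds. **Assume that none is empty.** The sets are closed under finite intersections, so some ultrafilter contains all of them.

Let $K$ be the corresponding ultrapower of $\mathbb R$, and let $\mathbf a,\mathbf n$ be the classes of the two coordinate maps. Then
$$\mathbf a\notin U(K)\quad\text{for every semialgebraic }U\subseteq\mathcal I.\tag{1}$$
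The sets $\Phi(\emptyset,j)$, $j\in\mathbb N$, have empty intersection. Thus the ultrafilter is countably incomplete, and the ordered field $K$ is $\aleph_1$-saturated. Define
$$\mathcal O=\{y\in K:\ |y|\le B(\mathbf a)\text{ for some real semialgebraic function }B\}.$$
This is a convex subring, and it is proper because $2^{\mathbf n}\notin\mathcal O$. For every real polynomial $Q$, the definition gives
$$Q(\mathbf a)=0\quad\text{or}\quad v(Q(\mathbf a))=0.\tag{2}$$

Until Appendix B.5 we work over $K$ at the index $\mathbf a$. Two sets are *separated* if they lie in opposite sides of some test. An internal set $A\subseteq K^p$, that is, an ultraproduct of subsets of $\mathbb R^p$, is *big* if it contains an internal tree of some hyperfinite depth $n$ with $2^n\notin\mathcal O$. The set $K^p$ is big.

**Lemma 2 (Big Sets).** *Let $A$ be big.*

1. *For some test $w$, both $A\cap S^0_{\mathbf a,w}$ and $A\cap S^1_{\mathbf a,w}$ are big.*
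2. *If $A$ is a finite union of internal sets, one of them is big.*
3. *Every internal function $A\to[0,1]_K$ is constant modulo $\mathfrak m$ on a big subset.*

*Proof.* Fix a tree of depth $n$ in $A$ with $2^n\notin \mathcal O$. Its root test proves item 1.

For the other items we use the Sauer lemma for trees (see [Bha21]): the points at any set of more than $\binom n{<d}=\sum_{i<d}\binom ni$ leaves contain a tree of depth $d$. This follows by induction, since either one half of the tree has more than $\binom{n-1}{<d}$ of these leaves, or both halves have more than $\binom{n-1}{<d-1}$.

We have $\sum_{i\le n/10}\binom ni<2^{n/2}$. By Łoś's theorem, an internal partition of $A$ into at most $2^{n/2}$ parts therefore has a part containing a tree of depth at least $n/10$. That part is big, because $\mathcal O$ is a convex ring. This proves item 2.

For item 3, cut $[0,1]_K$ into $\lfloor 2^{n/2}\rfloor$ equal intervals. Their length lies in $\mathfrak m$. ∎

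### B.2 From Deep Trees to Trees of Balls

Membership in $S^0$ and $S^1$ is determined by the signs of finitely many polynomials $P_j(a,w,\theta)$. Let $D$ bound their degrees, and let $\mathcal P$ be the space of polynomials in $K[\theta]$ of degree at most $D$. Call $P,Q$ *proportional on $A$* if there is $c\in K^\times$ such that $P/Q\in c(1+\mathfrak m)$ throughout $A$.

**Lemma 3 (Normalization).** *There are a big set $A_*$, a subspace $\mathcal P_0\subseteq\mathcal P$ vanishing on $A_*$, and $g_1,\dots,g_r\in\mathcal P$ positive on $A_*$, with the following property. For every $P\in\mathcal P\setminus\mathcal P_0$ and every big $A\subseteq A_*$, the polynomial $P$ is proportional to some $g_i$ on a big subset of $A$.*

*Proof.* Choose a big set $A_0$ whose space $\mathcal P_0\subseteq\mathcal P$ of vanishing polynomials has the largest dimension. Then no $P\in\mathcal P\setminus\mathcal P_0$ vanishes on a big subset of $A_0$.

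Consider big sets $A_*\subseteq A_0$ together with lists $g_1,\dots,g_r\in\mathcal P$, positive on $A_*$, no two of which are proportional on a big subset of $A_*$. The constant $1$ alone is such a list.

Every such list is linearly independent. Indeed, suppose $\sum_i c_ig_i=0$ nontrivially. At each point of $A_*$, the second largest of the numbers $|c_ig_i|$, divided by the largest, lies in $[1/r,1]$. By Lemma 2, there is a big subset on which the two indices are fixed and this ratio is constant modulo $\mathfrak m$. The two polynomials are proportional there, a contradiction.

We may therefore choose $A_*$ and the list with $r$ maximal. Given $P$ and $A$, pass to a big subset of $A$ on which $P$ or $-P$ is positive, and append that polynomial to the list. By maximality, two members of the new list are proportional on a big subset. One of them must be the new member. ∎

Define
$$Z=\{\theta\in K^p:\ P(\theta)=0\ \ \forall P\in\mathcal P_0,\quad g_i(\theta)>0\ \ \forall i\},$$
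$$u(\theta)=\big(\theta^\alpha/g_i(\theta)\big)_{|\alpha|\le D,\ i\le r}\in K^m.$$
A *lattice* is the $\mathcal O$-span of a basis of $K^m$. For $\theta\in Z$ and a lattice $\Lambda$, the associated *ball* is
$$[\theta,\Lambda]=\{\theta'\in Z:u(\theta')-u(\theta)\in\Lambda\}.$$
A *ball tree* assigns a pair $(\theta_\nu,\Lambda_\nu)$ to each node of a finite complete binary tree so that $\theta_{\nu i}\in[\theta_\nu,\Lambda_\nu]$, $\Lambda_{\nu i}\subseteq\Lambda_\nu$, and sibling balls are separated. From here on, all depths are ordinary integers.

**Lemma 4.** *There are ball trees of every depth.*

*Proof.* We construct big sets $A_\nu$ down to the required depth, starting with $A_\emptyset=A_*$. Given $A_\nu$, choose $w$ by Lemma 2(1). For $i=0,1$, apply Lemma 3 repeatedly to find a big set $A_{\nu i}\subseteq A_\nu\cap S^i_{\mathbf a,w}$ on which each $P=P_j(\mathbf a,w,\cdot)\notin\mathcal P_0$ is proportional to some $g_l$.

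For each such $P$ there are $c\ne0$ and a linear form $\ell$ on $K^m$ with
$$\ell(u(\theta))=\frac{P(\theta)}{c\,g_l(\theta)}\ \text{ on }Z,\qquad \ell(u(A_{\nu i}))\subseteq1+\mathfrak m.$$
We attach this form to the node $\nu i$.

Choose $\theta_\nu\in A_\nu$ at every node. Choose $\eta>0$ so small that all the finitely many attached forms map $\eta\mathcal O^m$ into $\mathfrak m$. Let $\Lambda_\nu$ be the $\mathcal O$-module generated by $\eta\mathcal O^m$ and the vectors $u(\theta_\mu)-u(\theta_\nu)$, for $\mu$ a descendant of $\nu$. Finitely generated torsion-free modules over a valuation ring are free, so this is a lattice. The nesting conditions are immediate.

A form $\ell$ attached to $\nu i$ maps $\Lambda_{\nu i}$ into $\mathfrak m$. Hence $\ell\circ u$ takes values in $1+\mathfrak m$ on the whole ball of $\nu i$, and the corresponding $P$ has constant sign there. Polynomials in $\mathcal P_0$ vanish on all of $Z$. Thus every $P_j(\mathbf a,w,\cdot)$ has constant sign on the ball, which therefore lies in $S^i_{\mathbf a,w}$. ∎

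### B.3 From Balls to Cells

The *hull* of points $y_1,\dots,y_s\in K^m$ is $\{\sum_i\alpha_iy_i:\alpha_i\in\mathcal O,\ \sum_i\alpha_i=1\}$.

**Lemma 5 (Tverberg Lemma for Intervals).** *For all $m,r$ there is $N=N(m,r)$ such that every sequence of $N$ points of $K^m$ has $r$ disjoint intervals of consecutive terms whose hulls share a point.*

*Proof.* Let $m=1$. Differences telescope, so some adjacent pair has a difference of least valuation among all pairs. Its hull equals the hull of the whole sequence. Use this pair as one interval and recurse on the longer remaining side. This gives $N(1,1)=1$ and $N(1,r+1)\le2N(1,r)+2$.

For $m>1$, apply induction to the first $m-1$ coordinates. We obtain $N(1,r)$ disjoint intervals whose projected hulls share a point. In the hull of each interval, choose a point lying over that common point. The chosen points lie on one line, so the case $m=1$ applies to them, in their natural order. Replace each resulting run of intervals by the smallest interval containing it. ∎

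Let $E_k=\{y\in K^m:y_1=\dots=y_k=0\}$, and let $e_1,\dots,e_m$ be the standard basis. Gaussian elimination with pivots of least valuation gives each lattice $\Lambda$ a triangular basis. In particular, the $k$-th coordinates of the vectors in $\Lambda\cap E_{k-1}$ form a set $\rho_k(\Lambda)\mathcal O$ with $\rho_k(\Lambda)\ne0$.

A *frame* is a tuple $b=(b_1,\dots,b_m)$ with $b_k\in e_k+E_k$. It *fits* a decreasing chain of lattices $(\Lambda_j)$ if
$$\rho_k(\Lambda_j)\,b_k\in\Lambda_i\qquad\text{for all }k\text{ and all }i<j.$$
For each $k$, this condition passes to subchains. For $\lambda\in\Gamma^m$, put
$$\Lambda(b,\lambda)=\Big\{\sum_ky_kb_k:\ v(y_k)\ge\lambda_k\ \text{ for all }k\Big\}.$$

**Lemma 6 (Frames).**

1. *For every $r$ there is $N$ such that each decreasing chain of $N$ lattices has a subchain of $r$ lattices that some frame fits.*
2. *Suppose $b$ fits $\Lambda_0\supseteq\dots\supseteq\Lambda_m$, and set $\lambda_k=v(\rho_k(\Lambda_{m+1-k}))$. Then $\Lambda_m\subseteq\Lambda(b,\lambda)\subseteq\Lambda_0$. Moreover, $\Lambda(b,\lambda)$ is the same for all frames $b$ that fit the chain.*

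*Proof.* (1) It suffices to treat one $k$ at a time, passing to a subchain each time. Choose $y_j\in e_k+E_k$ with $\rho_k(\Lambda_j)y_j\in\Lambda_j$. Lemma 5 gives as many disjoint intervals as we need, together with a common point $b_k\in e_k+E_k$ of their hulls. Keep the first index of each interval.

If $i<j$ are kept and $l$ lies in the interval starting at $i$, then $i\le l<j$. Hence
$$\rho_k(\Lambda_j)y_l\in\mathcal O\rho_k(\Lambda_l)y_l\subseteq\Lambda_l\subseteq\Lambda_i.$$
Since $b_k$ is an $\mathcal O$-linear combination of these $y_l$, we get $\rho_k(\Lambda_j)b_k\in\Lambda_i$.

(2) Write $\Lambda=\Lambda(b,\lambda)$ and $\rho_k=\rho_k(\Lambda_{m+1-k})$. Since $\rho_kb_k\in\Lambda_{m-k}$, we have $\Lambda\subseteq\Lambda_0$. We claim that
$$\Lambda_{m-k}\cap E_k\subseteq\Lambda\qquad(0\le k\le m).\tag{3}$$
This is trivial for $k=m$. Assume it for some $k\ge1$, and let $y\in\Lambda_{m+1-k}\cap E_{k-1}$. Its $k$-th coordinate $y_k$ lies in $\rho_k\mathcal O$, so $y_kb_k\in\Lambda\cap\Lambda_{m-k}$. Then $y-y_kb_k\in\Lambda_{m-k}\cap E_k\subseteq\Lambda$, and so $y\in\Lambda$. This proves (3), whose case $k=0$ says that $\Lambda_m\subseteq\Lambda$.

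If $b'$ also fits, then $\rho_k(b'_k-b_k)\in\Lambda_{m-k}\cap E_k\subseteq\Lambda$. Thus $\Lambda(b',\lambda)\subseteq\Lambda$, and symmetry gives equality. ∎

Let $\hat Z$ be the semialgebraic set of pairs $z=(\theta,b)$ with $\theta\in Z$ and $b$ a frame. Viewing $b$ as the matrix with columns $b_k$, put
$$G(z)=\begin{pmatrix}1&0\\u(\theta)&b\end{pmatrix}.$$
This is a lower unitriangular matrix with indices $0,\dots,m$.

A *shape* is an array $\omega=(\omega_{kl})_{k>l}$ in $\Gamma$ such that $\omega_{kl}\le\omega_{kj}+\omega_{jl}$ whenever $k>j>l$. The lower unitriangular matrices $M$ with $v(M_{kl})\ge\omega_{kl}$ for all $k>l$ form a group $H_\omega$. Define the *cell*
$$W(z,\omega)=\{z'\in\hat Z:\ G(z)^{-1}G(z')\in H_\omega\}.$$
Cells of a given shape partition $\hat Z$. The entrywise maximum of finitely many shapes is a shape, and it corresponds to intersecting the groups.

For $\lambda\in\Gamma^m$, set $\lambda_0=0$ and define the shape $\omega(\lambda)_{kl}=\lambda_k-\lambda_l$. The two nontrivial blocks of $G(z)^{-1}G(z')$ are $b^{-1}(u(\theta')-u(\theta))$ and $b^{-1}b'$. Therefore
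$$z'\in W(z,\omega(\lambda))\iff u(\theta')-u(\theta)\in\Lambda(b,\lambda)\ \text{ and }\ \Lambda(b',\lambda)\subseteq\Lambda(b,\lambda).\tag{4}$$

Two cells are *separated* if their projections to the $\theta$-coordinate are. A *cell tree* assigns cells $W_\nu=W(z_\nu,\omega_\nu)$ to the nodes of a finite complete binary tree so that $z_{\nu i}\in W_\nu$, $\omega_{\nu i}\ge\omega_\nu$ entrywise, and sibling cells are separated. Its cells are nested. After exchanging children where necessary, it gives a tree of the same depth in the sense of Definition 2.

**Lemma 7.** *There are cell trees of every depth.*

*Proof.* Fix $n$, and take $N$ from Lemma 6(1) with $r=(n+1)(m+1)$. Take a ball tree of depth $N(N+1)$. Retain only the levels divisible by $N+1$, and renumber them $0,\dots,N$. Each internal node now has $2^{N+1}$ children, whose balls are pairwise separated.

For each leaf $\sigma$, apply Lemma 6(1) to the lattices at levels $1,\dots,N$ of its branch. We obtain a frame $b_\sigma$ and a set of $r$ levels, which we call the color of $\sigma$. Put $z^\sigma=(\theta_\sigma,b_\sigma)$.

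There are at most $2^N$ colors. Working upward, give each internal node a color shared by two of its children. Let $J$ be the color of the root. Call a node *kept* if it and all its ancestors have color $J$. Every kept internal node has at least two kept children.

Split $J$ into consecutive blocks $J_0<\dots<J_n$ of $m+1$ levels each. For every binary word $\nu$ of length $s\le n$, choose a kept node $\pi(\nu)$ at level $\max J_s$, in such a way that $\pi(\nu0)$ and $\pi(\nu1)$ lie under different children of $\pi(\nu)$.

Fix $\nu$ of length $s$. The path to $\pi(\nu)$ carries a chain $\Lambda_0\supseteq\dots\supseteq\Lambda_m$ at the levels in $J_s$. For the kept leaves $\sigma$ under $\pi(\nu)$, the frames $b_\sigma$ all fit this chain, and the vectors $u(\theta_\sigma)$ differ by elements of $\Lambda_m$. Let $\lambda^\nu$ be given by Lemma 6(2). That lemma and (4) imply the following.

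- All these points $z^\sigma$ lie in a single cell of shape $\omega(\lambda^\nu)$.
- This cell projects into the ball at level $\min J_s$ of the path.

Let $z_\nu$ be any one of these points. Let $\omega_\nu$ be the entrywise maximum of $\omega(\lambda^\mu)$ over the prefixes $\mu$ of $\nu$, including $\nu$ itself. The first property, applied to each prefix, gives $z_{\nu i}\in W(z_\nu,\omega_\nu)$. The second shows that the cells of $\nu0$ and $\nu1$ project into the balls of different children of $\pi(\nu)$, so they are separated. ∎

### B.4 A Minimal Support

The *components* of an arbitrary set are its classes under connection by continuous semialgebraic paths, defined over $K$, that lie within the set.

For a semialgebraic $Y\subseteq\hat Z$, the number of components of $Y\cap W$ is bounded over all cells $W$. Indeed, $Y\cap W(z,\omega)$ is the directed union of the sets
$$\{z'\in Y:\ |(G(z)^{-1}G(z'))_{kl}|\le\delta_{kl}\text{ for all }k>l\},\qquad \delta_{kl}>0,\quad v(\delta_{kl})\ge\omega_{kl}.$$
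These sets belong to one semialgebraic family, so each has at most some fixed number $e$ of components. Any $e+1$ points of the union lie in one of the sets, and two of them are connected there.

Say that $Y$ *$e$-supports* a cell tree if every $Y\cap W_\nu$ is nonempty and has at most $e$ components. By Lemma 7, for some $e$ the set $\hat Z$ $e$-supports trees of every depth. Among all pairs $(Y,e)$ with this property and $Y\subseteq\hat Z$ semialgebraic over $K$, fix one with $(\dim Y,e)$ **lexicographically least**.

Let $\mathcal T$ be the family of cell trees that $Y$ $e$-supports. It is closed under truncation and under taking the subtree below a node.

**Lemma 8 (Deciding a Condition).** *For every definable $R\subseteq Y$ there is $n_R$ such that each tree in $\mathcal T$ of depth $n_R$ has a leaf $\nu$ with $Y\cap W_\nu\subseteq R$ or $W_\nu\cap R=\emptyset$.*

*Proof.* Otherwise, for each $n$ there is a tree in $\mathcal T$ of depth $2n$ all of whose cells meet both $R$ and $Y\setminus R$. Choose witnesses for these intersections. There are countably many in total.

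We first find a semialgebraic $S\subseteq Y$ that agrees with $R$ on the witnesses. Write $R$ without quantifiers, and consider an atomic condition $v(P)\ge v(Q)$. By saturation, some positive $\kappa\in K$ exceeds all witness ratios $|P/Q|$ that lie in $\mathcal O$ and is smaller than all the others. On the witnesses, including those with $Q=0$, the condition is then equivalent to $|P|\le\kappa|Q|$. Making these replacements and intersecting with $Y$ gives $S$.

The relative boundary $\partial=Y\cap\overline S\cap\overline{Y\setminus S}$ is empty or has dimension less than $\dim Y$. By minimality and the bound on components above, it cannot meet all cells of arbitrarily deep trees. Hence, for all large $n$, the $n$-th tree has a node at depth $n$ whose cell misses $\partial$.

Consider any cell $W$ in the subtree below that node. A path in $Y$ from $S$ to $Y\setminus S$ must meet $\partial$. Thus each component of $Y\cap W$ lies in $S$ or is disjoint from $S$, and the witnesses show that both cases occur. It follows that $S$ $(e-1)$-supports this subtree, which has depth $n$. This contradicts minimality. ∎

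Call a definable $R\subseteq Y$ *rich* if $\mathcal T$ contains trees of every depth with $Y\cap W_\emptyset\subseteq R$. The set $Y$ is rich, and the empty set is not.

If $R_1\cup R_2$ is rich, then so is $R_1$ or $R_2$. To see this, take a tree of depth $n_{R_1}+n$ for the union and pass to the subtree supplied by Lemma 8. One of the two outcomes occurs for infinitely many $n$.

Thus $Y$ is not a finite union of non-rich sets. By compactness, some elementary extension of the valued field $K$ contains a point $z^*$ of $Y$ such that
$$\text{every }K\text{-definable }R\subseteq Y\text{ that contains }z^*\text{ is rich.}\tag{5}$$

Elements whose valuations are $\mathbb Q$-linearly independent modulo $\Gamma$ are algebraically independent over $K$. Since $K(z^*)$ has finite transcendence degree, we can choose a maximal finite tuple $\chi=(\chi_1,\dots,\chi_s)$ of polynomials over $K$, nonzero at $z^*$, whose valuations at $z^*$ are independent modulo $\Gamma$. The tuple may be empty. Every polynomial $F$ over $K$ with $F(z^*)\ne0$ then satisfies
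$$v(F(z^*))=\beta+\alpha\cdot v(\chi(z^*))\qquad\text{for some }\beta\in\Gamma,\ \alpha\in\mathbb Q^s.\tag{6}$$

### B.5 Putting It Together

Let $\mathbf c$ be a finite tuple in $K$ listing $\mathbf a$ and all coefficients used to define $Z$, $u$, $Y$ and $\chi$. Given a tuple $c$ of the same length in any real closed valued field, the same formulas define corresponding objects there. We keep the condition $z\in\hat Z$ as part of the formula for $Y$. Separation refers to the index $a$ listed in $c$.

**The Branching Formula.** Let $\mathrm{Branch}(c,z;\omega,\omega_0,\omega_1,\tau_0,\tau_1)$ be the following first-order statement:

> $z\in Y$, and there are $z_0,z_1\in Y\cap W(z,\omega)$ with $v(\chi(z_i))=\tau_i$ such that $W(z_0,\omega_0)$ and $W(z_1,\omega_1)$ are separated.

Let $F_j(c,z)$ be the polynomials that Lemma 1 gives for this formula. Let $\epsilon_j\in\{-,0,+\}$ be the sign of $F_j(\mathbf c,z^*)$. When $\epsilon_j\ne0$, take $\alpha_j,\beta_j$ from (6).

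Let $R(c,\beta)$ be the set of $z\in Y$ at which all $\chi_i$ are nonzero, each $F_j(c,z)$ has sign $\epsilon_j$, and
$$v(F_j(c,z))=\beta_j+\alpha_j\cdot v(\chi(z))\qquad\text{whenever }\epsilon_j\ne0.$$
Here $\epsilon_j$ and $\alpha_j$ are fixed parts of the formula. By (5), the set $R(\mathbf c,\beta)$ is rich.

**The Root Formula.** Let $\mathrm{Root}(a;\beta,\omega,\tau)$ be the statement:

> There are a tuple $c$ extending $a$ and a point $z\in Y$ such that $v(\chi(z))=\tau$ and $Y\cap W(z,\omega)\subseteq R(c,\beta)$.

Let $Q_j(a)$ be the polynomials that Lemma 1 gives for this formula. Define the real semialgebraic set
$$U=\{a\in\mathbb R^k:\ \operatorname{sign}Q_j(a)=\operatorname{sign}Q_j(\mathbf a)\text{ for all }j\}.$$
Clearly $\mathbf a\in U(K)$. We will show that $U\subseteq\mathcal I$, which contradicts (1).

**Rebuilding the Trees.** Fix $a\in U$ and $n\in\mathbb N$, and let $K'=\mathbb R((\Gamma))$. Choose a tree in $\mathcal T$ of depth $n$ with $Y\cap W_\emptyset\subseteq R(\mathbf c,\beta)$. Any point of a cell can serve as its center, so we may assume that $z_\nu\in Y$ at every node. Then $z_\nu\in R(\mathbf c,\beta)$. Put $\tau_\nu=v(\chi(z_\nu))$.

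The statement $\mathrm{Root}(\mathbf a;\beta,\omega_\emptyset,\tau_\emptyset)$ holds in $K$. By (2), the elements $Q_j(\mathbf a)\in K$ and $Q_j(a)\in K'$ have the same signs and valuations. Lemma 1 therefore gives $\mathrm{Root}(a;\beta,\omega_\emptyset,\tau_\emptyset)$ in $K'$. Let $c'$ and $z'_\emptyset$ be witnesses. We use primes for the objects defined by $c'$.

We now construct, from the root down, points
$$z'_\nu\in Y'\cap W'(z'_\emptyset,\omega_\emptyset)\qquad\text{with}\qquad v(\chi'(z'_\nu))=\tau_\nu.$$
Suppose $z'_\nu$ has been constructed and $|\nu|<n$. By the root formula it lies in $R(c',\beta)$. Hence $F_j(c',z'_\nu)$ and $F_j(\mathbf c,z_\nu)$ have the same sign $\epsilon_j$ and, when nonzero, the same valuation $\beta_j+\alpha_j\cdot\tau_\nu$.

The children of $\nu$ witness
$$\mathrm{Branch}(\mathbf c,z_\nu;\omega_\nu,\omega_{\nu0},\omega_{\nu1},\tau_{\nu0},\tau_{\nu1})$$
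in $K$. By Lemma 1, the same statement holds for $(c',z'_\nu)$ in $K'$. Take its witnesses as $z'_{\nu0}$ and $z'_{\nu1}$. They lie in $W'(z'_\nu,\omega_\nu)\subseteq W'(z'_\emptyset,\omega_\emptyset)$, so the construction continues.

The result is a cell tree of depth $n$ over $K'$, and hence a tree of depth $n$ over $K'$ at the real index $a$. The existence of the latter is a first-order statement about ordered fields with real constants. By Tarski's principle it holds over $\mathbb R$.

Since $n$ was arbitrary, $L(a)=\infty$. Thus $U\subseteq\mathcal I$, and this contradiction proves Theorem 1. ∎

## C Online Realizable Regression

**Theorem 2 (Bounded or Linear Loss).** *For every semialgebraic family $(\mathcal H_a)$ there are a semialgebraic set $\mathcal A$, a semialgebraic function $\kappa:\mathcal A\to[2,\infty)$ and a constant $C$ with the following properties.*

1. *If $a\notin\mathcal A$, there is $\gamma>0$ such that $\mathfrak C_T(\mathcal H_a)\ge\gamma T/2$ for all $T$, and $\mathbb D^{\mathrm{onl}}(\mathcal H_a)=\infty$.*
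2. *If $a\in\mathcal A$, a deterministic learner satisfies, on every realizable sequence and for all $\varepsilon\in(0,1]$,*
$$\#\{t:|\hat y_t-y_t|>\varepsilon\}\le C\log\frac{\kappa(a)}\varepsilon.$$
*In particular, its $j$-th largest error is at most $\kappa(a)2^{-j/C}$, and $\mathbb D^{\mathrm{onl}}(\mathcal H_a)\le2C(\log\kappa(a)+2)$.*

The learner combines Littlestone's SOA [Lit88] across scales by intersecting intervals. This is a standard device in the spirit of Lepski's method, and a related multiscale rule appears in [DG22].

**Lemma 9 (Combining Scales).** *Let $\gamma_0>\gamma_1>\dots>0$, and suppose every $L_{\gamma_j}(\mathcal H)$ is finite. Then a deterministic learner makes at most $\sum_{i\le j}L_{\gamma_i}(\mathcal H)$ errors larger than $2\gamma_j$, simultaneously for all $j$.*

*Proof.* Let $V$ be the current version space, and put $V_y=\{h\in V:h(x_t)=y\}$. For each $j$, choose $p_j$ maximizing $L_{\gamma_j}(V_y)$ among the labels $y$ with $V_y\ne\emptyset$.

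If $|p_j-y_t|\ge\gamma_j$, then joining trees for these two labels shows that $L_{\gamma_j}(V)\ge1+L_{\gamma_j}(V_{y_t})$. This can happen in at most $L_{\gamma_j}(\mathcal H)$ rounds.

Put $I_j=[p_j-\gamma_j,p_j+\gamma_j]\cap[0,1]$. Predict a point lying in every nonempty set of the form $I_0\cap\dots\cap I_j$. Such a point exists by compactness. If $|p_i-y_t|<\gamma_i$ for all $i\le j$, then $y_t$ and the prediction both lie in $I_j$, so the error is at most $2\gamma_j$. ∎

*Proof of Theorem 2.* Apply Theorem 1 to the tests of Section 2, with index $(a,\gamma)$. The set
$$\mathcal A=\{a:\ L_\gamma(\mathcal H_a)<\infty\text{ for all }\gamma\in(0,1]\}$$
is then semialgebraic, by quantifier elimination.

If $a\notin\mathcal A$, some $\gamma>0$ admits trees of every depth, so $\mathbb D^{\mathrm{onl}}(\mathcal H_a)=\infty$. Following a uniformly random branch of a tree of depth $T$ costs any learner at least $\gamma/2$ per round in expectation.

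Now let $a\in\mathcal A$, and let $B(a,\gamma)$ be the bound from Theorem 1. Choose its uniform exponent $N$ as in Appendix A, and set
$$\kappa(a)=\max\Big\{2,\ \sup_{0<\gamma\le1}\ \gamma^N\inf_{0<\gamma'\le\gamma}B(a,\gamma')\Big\}.$$
This function is semialgebraic. It is finite because $B(a,\gamma)=O(\gamma^{-N})$ near zero and the infimum is nonincreasing in $\gamma$. Write $M=\log\kappa(a)\ge1$. Since $L_\gamma$ is nonincreasing in $\gamma$,
$$L_\gamma(\mathcal H_a)\le M+N\log(1/\gamma)\qquad(0<\gamma\le1).\tag{7}$$

Apply Lemma 9 with $\gamma_j=2^{-2^jM}$. By (7), at most $2(N+1)2^jM$ errors exceed $2\gamma_j$. The least $j$ with $2\gamma_j\le\varepsilon$ satisfies
$$2^jM\le\max\{M,\,2\log(2/\varepsilon)\}\le2\log(\kappa(a)/\varepsilon).$$
This proves the error count with $C=4(N+1)$, and hence the bound on the $j$-th largest error.

Integrating the count over $\varepsilon\in(0,1]$ bounds the cumulative loss by $C(M+2)$. On any scaled Littlestone tree, an adversary can force a loss of at least half the gap at each node [AHKKV23]. Hence $\mathbb D^{\mathrm{onl}}(\mathcal H_a)\le2C(M+2)$. ∎

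## D Examples

We use the fact that the functions at the leaves of a tree with gaps at least $\gamma$ are pairwise $\gamma$-apart in sup norm.

**Example 1 (Geometric Decay Is Optimal).** Let $f(\theta,x)=\min\{\theta_1,(x-\theta_2)_+\}$, with all variables in $[0,1]$. This is a difference of two ReLUs, and bounded two-ReLU networks are known to have no finite mistake bound under the 0–1 loss [DMM26].

The parametrization is Lipschitz, so every $L_\gamma$ is finite. Fix $\theta_1=\gamma$ and restrict $\theta_2$ and $x$ to multiples of $\gamma$. We obtain at least $1/\gamma$ thresholds with values $0$ and $\gamma$. By binary search, every deterministic learner can be forced to make $\lfloor\log(1/\gamma)\rfloor$ errors of size at least $\gamma/2$.

**Example 2 (Exponentials Give Every Power Rate).** Fix $\alpha\in(0,1)$ and put $\beta=1/(1-\alpha)$. For $\theta_1\in(0,1]$ and $\theta_2,x\in[0,1]$, let
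$$f(\theta,x)=\theta_1\min\big\{1,\ (x-\theta_2)_+\exp(\theta_1^{-\beta})\big\}.$$
Then $\mathfrak C_T=\Theta(T^\alpha)$.

*Proof.* Fix $\theta_1=\gamma$ and use a grid of spacing $\exp(-\gamma^{-\beta})$. As in Example 1, $L_\gamma\ge\lfloor\gamma^{-\beta}\rfloor$. Taking $\gamma=T^{-1/\beta}$ gives $\mathfrak C_T\ge T^\alpha/2$.

Conversely, a set of pairwise $\gamma$-apart functions has at most one member with $\theta_1<\gamma$. On the region $\theta_1\ge\gamma$, the parametrization is Lipschitz with constant $\exp(O(\gamma^{-\beta}))$. Hence $L_\gamma=O(\gamma^{-\beta})$. Lemma 9 with $\gamma_j=2^{-j}$ now gives
$$\mathfrak C_T\le\int_0^1\min\{T,O(\varepsilon^{-\beta})\}\,d\varepsilon=O(T^\alpha).\qquad∎$$

## E Extension to Agnostic Online Regression

Allow arbitrary labels in $[0,1]$, and let $\mathrm{Reg}_T$ be the minimax regret against $\mathcal H$ under the absolute loss. The sequential fat-shattering dimension $\mathrm{sfat}_\gamma$ is the tree depth of the tests $(x,s)$ with sides
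$$\{\theta\in\Theta:f(\theta,x)\le s-\gamma/2\}\qquad\text{and}\qquad\{\theta\in\Theta:f(\theta,x)\ge s+\gamma/2\}.$$
The sequential Rademacher bound of [RST15], combined with the horizon-independent chaining bound of [BDR21], gives
$$\mathrm{Reg}_T=O\Big(\sqrt T\int_0^1\sqrt{\mathrm{sfat}_\gamma\,\log(2/\gamma)}\;d\gamma\Big).\tag{8}$$

**Theorem 3.** *Let $\mathcal H$ be semialgebraic with at least two functions. Either $\mathrm{sfat}_\gamma=O(\log(2/\gamma))$ and $\mathrm{Reg}_T=\Theta(\sqrt T)$, or $\mathrm{Reg}_T=\Theta(T)$.*

*Proof.* Suppose $\mathrm{sfat}_\gamma=\infty$ for some $\gamma>0$. Follow a random branch of a tree of depth $T$, using the branch bits as labels. The learner's expected loss is $T/2$. The function at the leaf has expected loss at most $(1-\gamma)T/2$, so the regret is linear.

Otherwise, Theorem 1 gives $\mathrm{sfat}_\gamma=O(\log(2/\gamma))$ by the argument for (7). The integral in (8) converges, so $\mathrm{Reg}_T=O(\sqrt T)$.

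For the matching lower bound, repeat an instance on which two functions differ, with independent uniform labels in $\{0,1\}$. The learner's expected loss is $T/2$, while the better of the two functions has expected loss $T/2-\Omega(\sqrt T)$. ∎

Linear realizable loss implies linear regret, so Theorems 2 and 3 leave only the three rows of Table 1. All three occur. The first example has finite $\mathrm{sfat}_\gamma$ at every scale because its parametrization is Lipschitz on a compact set. In the second, one label determines $\theta$, yet binary search gives $\mathrm{sfat}_{1/4}=\infty$. In the third, binary search gives $L_1=\infty$.
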